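\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{cor}{Corollary}[section]
\newtheorem{theorem}[cor]{Theorem}
\newtheorem{lemma}[cor]{Lemma}

\newcommand{\e}{{\rm e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal U}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Completeness after onset and dynamic range\\ of the excitatory neuronal calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}

In the neuronal calculus of Aalto, Reimann and Saksman a refractory neuron turns an input density into a firing rate, and rates are combined with non-negative weights and delays. We ask which transformations of signals can be assembled from these operations. They include neither inhibition nor a firing threshold.

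Fix any bounded, non-decreasing, non-constant refractory function, and let $\rho\geq0$ be the length of the initial interval on which it is constant. We prove that finite feedforward networks, started from rest and given a constant drive at the stimulus onset, approximate every continuous causal transformation of densities. The approximation is uniform on compact sets of continuous stimuli and on compact time intervals that begin after $\rho$. The time $\rho$ cannot be lowered.

For approximation on the whole time axis we assume an absolute refractory period $\rho>0$ and admit $P$-periodic drives that do not depend on the stimulus. On uniformly bounded and uniformly Lipschitz stimuli, every fading memory filter with values in $[0,1]$ is then at distance at most $\rho/P$ from the networks. If the deficit of the refractory function is integrable, the worst case distance is asymptotic to $\rho/P$ as $P\to\infty$. In all these results the size of the networks and of the weights is unrestricted.

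\section{Introduction}

Aalto, Reimann and Saksman \cite{ARS} describe the nuclei of the auditory pathway as transformations of densities. Their refractory neuron fires with intensity $s(t)r(t-x)$, where $x$ is the time of its last spike, $r$ is the refractory function and $s$ is a non-negative combination of delayed input densities. They analyze this neuron in detail, and they treat inhibition with a second model, the integrate-and-fire neuron. The larger aim that they state is to understand what such components do to a signal once they are connected.

This paper addresses that question for the refractory neuron. One might expect the answer to be a small class. All connections are excitatory, the intensity is linear in the input, and the steady firing rate increases with a constant stimulus. Without refractoriness the calculus produces only positive linear filters.

It turns out that an arbitrarily small amount of refractoriness makes the calculus complete. For every bounded non-constant $r$, a network that starts from rest can reproduce any continuous causal transformation on a finite time interval, apart from an onset window whose length we determine (Theorem \ref{onset}). In particular it can imitate the integrate-and-fire neuron together with its inhibitory input. The only timing signal that it receives is the onset itself.

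In the steady state the onset is forgotten, and we replace it by periodic drives of period $P$. For a neuron with absolute refractory period $\rho$ the relevant quantity is then the dynamic range of a filter, the ratio of its largest and smallest values. Every fading memory filter whose range is at most an integer $n<P/\rho$ can be approximated uniformly in time (Theorem \ref{periodic}). If the recovery is integrable, the bound $P/\rho$ is asymptotically sharp (Theorem \ref{contrast}). The relative refractory period does not enter this constant.

The proof of completeness rests on two observations. First, a long chain of weakly driven neurons solves a competitive Lotka--Volterra equation, in which earlier activity suppresses later activity. Second, a network can manufacture an isolated pulse from a constant drive, by induction on the length of the time interval. Pulses then serve to cut, to erase and to exponentiate signals.

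All statements concern densities, so they rest on the assumption of \cite{ARS} that pooled inputs are Poisson. They describe what the calculus can express, and we do not suggest that the networks are physiological. The weights may be very large or very small, and the response in the onset window is not controlled. With an absolute refractory period, deep networks are unavoidable on long intervals (Theorem \ref{depth}).

\section{Excitatory networks and signal processing}

The product form of the intensity is a standard model for the auditory nerve \cite{gaumond}. For a single population with dead time, Deger et al.\ \cite{deger} computed the responses to steps and to periodic inputs, and found transients, resonances and frequency doubling. General refractory functions with periodic input are treated in \cite{ARS}. Painchaud, Doyon and Desrosiers \cite{painchaud} exhibit oscillations and chaos in recurrent excitatory populations with a refractory state and a sigmoidal activation rate.

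The closest approximation theorem known to us is that of Maass and Sontag \cite{MS}. They show that feedforward networks with dynamic synapses approximate all time-invariant filters with fading memory. Their networks have sigmoidal units and weights of both signs. The notion of fading memory, and the use of the Stone--Weierstrass theorem in this setting, are taken from Boyd and Chua \cite{BC}.

For non-negative weights the known results are largely obstructions. Static networks with increasing activation functions preserve order and are not universal \cite{wang}, and positive threshold networks in discrete time have monotone behavior \cite{ameloot}. The spiking networks of \cite{hundrieser} need some negative weights for universal representation. Those of \cite{neuman} have positive weights, and become universal through affine encoders and decoders of arbitrary sign. In the present paper no subtraction is allowed at any stage, including the input and the output.

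The idea that a refractory device lets one pulse block another goes back at least to the neuristor logic of Crane \cite{crane}. Periodic reference spikes are a familiar tool for deterministic spiking networks \cite{maass}. We use both ideas. Those constructions rely on thresholds and on all-or-none pulses. Here the signals are densities, and in Theorem \ref{onset} the blocking may be arbitrarily weak and no pulse is supplied.

\section{The refractory network}

\subsection{The definition of the neuron}

Let $r:(0,\infty)\to[0,1]$ be non-decreasing, with $r(\infty):=\lim_{a\to\infty}r(a)=1$. For a bounded refractory function this is only a normalization, since a constant factor can be moved into the weights. Put
$$
\rho=\sup\{a\geq0:\ r\text{ is constant on }(0,a)\}.
$$
Then $\rho=\infty$ only for the Poisson neuron $r\equiv1$. We call $\rho$ an \emph{absolute refractory period} if $\rho>0$ and $r(0+)=0$. The standard example of \cite{ARS}, with $r(a)=0$ for $a<\rho_A$ and $r(a)=1-\e^{-a/\rho_R}$ otherwise, satisfies all the assumptions of this paper with $\rho=\rho_A>0$.

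Let $s\geq0$ be bounded and measurable on $\R$. Take a Poisson process of \emph{candidates} with intensity $s$, carrying independent marks that are uniform on $(0,1)$. A candidate at $t$ is a spike if its mark is less than $r(a_t)$. Here the age $a_t$ is the time since the last spike before $t$, and $a_t=\infty$ if there is none. The output density is the instantaneous firing rate
$$
Rs(t)=s(t)E_s(t),\qquad E_s(t)=\mathbb E\,r(a_t).
$$

This rule determines the spikes if there is a first candidate. Otherwise choose $L$ with $r(L)>0$. A candidate with mark below $r(L)$ and without a predecessor within distance $L$ is a spike whatever happened earlier. By the Borel--Cantelli lemma such candidates occur arbitrarily far in the past, so the spikes are again determined. The map $R$ is causal and commutes with translations. For periodic $s$ it gives the limiting periodic output of \cite{ARS}.

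\subsection{Densities and networks}

A stimulus is a vector $u=(u_1,\dots,u_d)$ of densities. We also fix a family of \emph{drives}, which are densities independent of $u$ and correspond to the spontaneous activity in \cite{ARS}. The \emph{responses} form the smallest class of maps $u\mapsto y(u)$ that contains the $u_i$ and the drives and is closed under the two operations
\begin{equation}\label{calculus}
y\longmapsto Ry,\qquad
(y_1,\dots,y_k)\longmapsto\sum_{i=1}^k\omega_iy_i(\cdot-\tau_i),\quad \omega_i,\tau_i\geq0 .
\end{equation}
Thus a response is the pooled output of a finite feedforward network of identical neurons with excitatory connections.

\subsection{Signals with an onset}

Suppose that the stimuli vanish for $t<0$ and that the only drive is the step $\chi_{[0,\infty)}$. Every neuron is then fully recovered at $t=0$. Let $\U$ be a compact subset of $C([0,T],[0,\infty)^d)$. A map $F:\U\to C([0,T],[0,\infty))$ is \emph{causal} if $Fu(t)=Fv(t)$ whenever $u=v$ on $[0,t]$.

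We call the calculus \emph{complete on} $[T_0,T]$ if for all $d$ and $\U$, every continuous causal $F$ and every $\eps>0$ there is a response $y$ with
$$
|y(u)(t)-Fu(t)|<\eps\qquad\text{for all }u\in\U,\ T_0\leq t\leq T.
$$

\begin{theorem}\label{onset}
Let $0\leq T_0<T<\infty$. The calculus is complete on $[T_0,T]$ if $T_0>\rho$, and it is not complete if $T_0<\rho$.
\end{theorem}

The proof is given in Appendix 1. As an example take $r(a)=1-10^{-6}\e^{-a}$. The output of this neuron differs from its input by at most one part in a million. Since $\rho=0$, its calculus is complete on $[T_0,T]$ for every $T_0>0$.

\subsection{The integrate-and-fire neuron}

The integrate-and-fire neuron of \cite{ARS} has excitatory input $s_+$, inhibitory input $s_-$ and output $s_+v_1$. The probability vector $v$ solves a linear equation $v'=Q(t)v$ whose coefficients are linear in $s_+(t)$ and $s_-(t)$. For a fixed initial vector this is a continuous causal map of $(s_+,s_-)$.

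\begin{cor}
Let $\rho<T_0<T$. On any compact set of continuous inputs $(s_+,s_-)$, the output of an integrate-and-fire neuron with a fixed initial distribution is a uniform limit on $[T_0,T]$ of responses of excitatory refractory networks.
\end{cor}

The roles of the two neurons cannot be exchanged. If $s_-=0$, the expected spike count of the integrate-and-fire neuron is an increasing function of $\int_0^ts_+$. By the argument at the end of Appendix 1, excitatory networks of such neurons are not complete on any interval.

\subsection{The periodic case}

Now let $\U$ be the set of all $u:\R\to[0,1]^d$ with a given Lipschitz bound. The past of $u$ at time $t$ is $u^t(x)=u(t+x)$, $x\leq0$. The pasts form a compact metric space $X$ under locally uniform convergence. A \emph{fading memory filter} is a map $Fu(t)=f(u^t)$ with $f\in C(X)$, $f\geq0$.

Some drive that varies in time is needed here. If all drives and stimuli are constant, then so are the responses, and they are non-decreasing in the stimulus, because $RA=\big(\int_0^\infty\exp(-A\int_0^ar)\,da\big)^{-1}$ for a constant $A>0$. We therefore admit as drives all continuous non-negative functions of a fixed period $P$, and speak of \emph{$P$-responses}.

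\begin{theorem}\label{periodic}
Assume that $\rho$ is an absolute refractory period, and let $n$ be a positive integer with $n<P/\rho$. Let $F$ be a fading memory filter with $\max f\leq n\min f$. Then for every $\eps>0$ there is a $P$-response $y$ with
$$
|y(u)(t)-Fu(t)|<\eps\qquad\text{for all }u\in\U,\ t\in\R .
$$
\end{theorem}

The proof is given in Appendix 2. The network divides the period into $n$ slots, each of which has room for one spike. One slot is always occupied, and the others can be switched at will. The next theorem shows that no network does essentially better.

\begin{theorem}\label{contrast}
Assume that $\rho$ is an absolute refractory period and that $\int_0^\infty(1-r)<\infty$. For every $\beta>1$ there is $P_0$ such that the following holds for $P\geq P_0$ and $C=\beta\lceil P/\rho\rceil$. If $u,v\in\U$ are $P$-periodic and $\int_0^Pu_i\leq C\int_0^Pv_i$ for all $i$, then every $P$-response satisfies
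$$
\int_0^Py(u)\,dt\leq C\int_0^Py(v)\,dt .
$$
\end{theorem}

This is proved in Appendix 3.

\subsection{Constant stimuli}

The worst case error of the calculus with period $P$ is
$$
\mathcal E(P)=\sup_{0\leq f\leq1}\ \inf_y\ \sup_{u\in\U,\,t\in\R}|y(u)(t)-f(u^t)|,
$$
where $f\in C(X)$ and $y$ runs over the $P$-responses. Asymptotically it is already forced by two constant stimuli.

\begin{cor}
If $\rho$ is an absolute refractory period and $P>\rho$, then $\mathcal E(P)\leq\rho/P$. If also $\int_0^\infty(1-r)<\infty$, then
$$
\lim_{P\to\infty}P\,\mathcal E(P)=\rho .
$$
\end{cor}

\begin{proof}
Put $n=\lceil P/\rho\rceil-1$. Theorem \ref{periodic} applies to $(1+(n-1)f)/(n+1)$, which differs from $f$ by at most $1/(n+1)\leq\rho/P$. For the lower bound take $Fu(t)=\max(2u_1(t)-1,0)$ and the constant stimuli $u_i\equiv1$, $v_i\equiv\frac12$. If a $P$-response has error $\eps$ and $P$ is large, Theorem \ref{contrast} gives $1-\eps\leq C\eps$. Hence $\liminf P\,\mathcal E(P)\geq\rho/\beta$ for every $\beta>1$.
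\end{proof}

The filter in this proof is increasing, so the obstruction is not one of monotonicity.

The constant drive also shows that Theorem \ref{onset} needs many layers, in contrast to \cite{MS}. The \emph{depth} of a network is the largest number of neurons on a directed path.

\begin{theorem}\label{depth}
Assume that $\rho$ is an absolute refractory period. In the setting of Theorem \ref{onset}, the networks of depth at most $N$ are not complete on $[T_0,T]$ if $N\rho<T-T_0$.
\end{theorem}

The proof is given in Appendix 3.

\section{Proofs for the theorems}

We put $\kappa=1-r(0+)$ and
$$
K(a)=1-r(a)\ \ (a>0),\qquad K(0)=\kappa/2,\qquad K(a)=0\ \ (a<0).
$$
Densities are identified with measures, and $\|\cdot\|$ is the total variation norm. The first two lemmas are used in more than one appendix.

\begin{lemma}\label{basic}
For every bounded input $s$,
\begin{align}
&0\leq E_s(t)-1+K*s(t)\leq\|s\|^2,\label{weak}\\
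&\int_t^{t+L+L'}Rs\geq1-\exp\Big(-r(L)\int_{t+L}^{t+L+L'}s\Big)\qquad(L,L'>0).\label{window}
\end{align}
If $y$ is a response or a $P$-response, and $\psi\geq0$ is continuous with compact support in $[0,\infty)$, then $\psi*y$ is a limit of responses of the same kind, uniformly in $u$ and $t$.
\end{lemma}

\begin{proof}
We have $1-E_s(t)=\mathbb EK(a_t)$, while $K*s(t)$ is the expected sum of $K(t-x)$ over the candidates $x<t$. The variable $K(a_t)$ is zero or a term of this sum. If $\|s\|<\infty$ and there are $N$ such candidates, the difference is at most $N(N-1)$, since it vanishes for $N\leq1$. This gives \eqref{weak}.

If there is no spike in $[t,t+L]$, the intensity is at least $r(L)s$ from time $t+L$ until the next spike. This gives \eqref{window}.

A candidate falls in $[t,t+\delta)$ with probability at most $\delta\|s\|_\infty$. The law of $a_t$ has density at most $\|s\|_\infty$ on $(0,\infty)$, and $\int_0^\infty(r(a+\delta)-r(a))\,da\leq\delta$. Hence $E_s$ is Lipschitz with constant $2\|s\|_\infty$. By induction over \eqref{calculus}, the functions $y(u)$ are uniformly bounded, and equicontinuous between finitely many fixed jump points. The Riemann sums of $\psi*y$ therefore converge uniformly, and they are responses.
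\end{proof}

\begin{lemma}\label{algebra}
Let $Y$ be a compact metric space. Let $\G\subset C(Y)$ be a closed convex cone such that $1\in\G$ and $\e^{-g}\in\G$ for all $g\in\G$. Then $\G$ contains every continuous $f\geq0$ that takes equal values at any two points which $\G$ does not separate.
\end{lemma}

\begin{proof}
The closure $\A$ of $\G+\R$ is a closed convex cone, and $\e^{-g}\in\G$ for $g\in\A$. Letting $\lambda\downarrow0$ in $(\e^{-\lambda g}-1)/\lambda$ and in $(\e^{-\lambda g}-1+\lambda g)/\lambda^2$ shows that $-g$ and $g^2$ lie in $\A$. So $\A$ is a closed algebra containing the constants. By the Stone--Weierstrass theorem $-\log(f+\eps)\in\A$, whence $f+\eps\in\G$ for all $\eps>0$.
\end{proof}

\section*{Appendix 1}

We prove Theorem \ref{onset}. Until the last paragraph we assume $\kappa>0$. Choose $\alpha>0$ so that the dense group $D=\alpha\mathbb Q$ contains neither $T$ nor a discontinuity point $a>0$ of $r$. Fix $h\in D$ with
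\begin{equation}\label{h}
h>0,\qquad K(h)>\kappa/2 .
\end{equation}
Let $\M$ be the set of finite positive measures on $[0,T]$ whose atoms lie in $D$. We metrize weak convergence by the bounded Lipschitz distance.

A map $y:\U\to\M$ is called \emph{realizable} if it is continuous and is a uniform limit of responses. Its mass is then bounded on $\U$. Non-negative linear combinations of realizable maps are realizable, and so are uniform limits with values in $\M$. We mostly omit the argument $u$. All estimates and all choices of parameters are uniform in $u$.

\subsection*{A chain of weakly driven neurons}

The vector field $V(s)=-(K*s)s$ on the Banach space of finite measures on $[0,T]$ satisfies $\|V(s)-V(s')\|\leq(\|s\|+\|s'\|)\|s-s'\|$. Its flow $\Phi_\ell$ obeys
\begin{equation}\label{flow}
\Phi_\ell s=s\,\exp\Big(-\int_0^\ell K*\Phi_as\,da\Big).
\end{equation}
For $s\geq0$ it follows that $0\leq\Phi_\ell s\leq s$, that the flow exists for all $\ell\geq0$, and that $\|\Phi_\ell s-s\|\leq\ell\|s\|^2$. The restriction of $\Phi_\ell s$ to $[0,c)$ or to $[0,c]$ depends only on the corresponding restriction of $s$.

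\begin{lemma}\label{closed}
If $y$ is realizable, then so are $\Phi_\ell y$ and the delays of $y$ by $\tau\in D$, $\tau\geq0$.
\end{lemma}

\begin{proof}
For a bounded density $s$ put $J_\eta s=\eta^{-1}R(\eta s)$. Then $0\leq J_\eta s\leq s$, and \eqref{weak} gives $\|J_\eta s-s-\eta V(s)\|\leq\eta^2\|s\|^3$. This is an Euler scheme, so $J_{\ell/n}^ns\to\Phi_\ell s$ in norm, uniformly for bounded $\|s\|$. Hence $\Phi_\ell$ takes a response to a uniform limit of responses.

Both operations map $\M$ into itself. Since $y(\U)$ is a compact subset of $\M$, it remains to show that, as maps on all positive measures, they are weakly continuous at each $s\in\M$. For the delay this holds because $s$ has no atom at $T-\tau$.

Let $s_n\to s$ weakly. The curves $\ell\mapsto\Phi_\ell s_n$ are uniformly Lipschitz in norm. Along a subsequence they converge weakly, for all $\ell$, to a Lipschitz curve $z_\ell$ with $0\leq z_\ell\leq s$. For continuous $\varphi$ and any measure $z$,
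$$
\int\varphi\,dV(z)=-\frac12\iint\big[\varphi(t)K(t-x)+\varphi(x)K(x-t)\big]\,z(dt)z(dx).
$$
By our choice of $K(0)$, the bracket is continuous at the points of the diagonal. It can be discontinuous only where $|t-x|$ is a discontinuity point of $r$. This set is null for $z_\ell\otimes z_\ell$, because differences of atoms lie in $D$. Thus $V(\Phi_\ell s_n)\to V(z_\ell)$ weakly, and $z_\ell=s+\int_0^\ell V(z_a)\,da$. Uniqueness gives $z_\ell=\Phi_\ell s$.
\end{proof}

\subsection*{Cutting a signal}

A strong pulse removes what follows it, and its final mass records what preceded it.

\begin{lemma}\label{cut}
Let $c\in D\cap(0,T)$ and assume that $\delta_c$ is realizable. Let $y$ be realizable and $y^-=y\chi_{[0,c)}$. There is an integer $k$ such that for every $\ell>0$ a map of the form $\Phi_{k\ell}y^-+M_\ell\delta_c$ is realizable, where
\begin{equation}\label{mass}
M_\ell=\frac2{\kappa\ell}-\frac1\kappa K*y^-(c)+O(\ell)\qquad(\ell\to0).
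\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $y$ is carried by $[0,c+h]$, and consider $\Phi_a(y+N\delta_c)$ for $0\leq a\leq\ell$. On $[0,c)$ it equals $\Phi_ay^-$. Its atom $m_N(a)$ at $c$ solves
$$
m_N'=-m_N\Big(\frac\kappa2m_N+w\Big),\qquad w(a)=K*\Phi_ay^-(c),\qquad m_N(0)\geq N .
$$
The equation for $1/m_N$ is linear, and
\begin{equation}\label{riccati}
\frac1{m_N(a)}=\frac{\e^{\int_0^aw}}{m_N(0)}+\frac\kappa2\int_0^a\e^{\int_b^aw}\,db .
\end{equation}
Since $0\leq w\leq\|y\|$, we get $m_N(a)\geq\e^{-\ell\|y\|}(1/N+\kappa a/2)^{-1}$. So $\int_0^\ell m_N\to\infty$ as $N\to\infty$. By \eqref{flow} the mass left in $(c,c+h]$ at time $\ell$ is at most $\|y\|\exp(-K(h)\int_0^\ell m_N)$. Hence $\Phi_\ell(y+N\delta_c)$ converges in norm to $\Phi_\ell y^-+M_\ell\delta_c$, where $1/M_\ell$ is the last term of \eqref{riccati} at $a=\ell$.

In general choose $k$ with $c+(k-1)h<T<c+kh$. Apply the above successively at $c+(k-1)h,\dots,c+h,c$. The required pulses are delays of $\delta_c$. In the last step $w=w_0+O(\ell)$ with $w_0=K*y^-(c)$. Therefore $1/M_\ell=\frac{\kappa\ell}2(1+w_0\ell/2+O(\ell^2))$, which is \eqref{mass}.
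\end{proof}

\subsection*{A pulse from the onset}

\begin{lemma}\label{pulse}
The measure $\delta_c$ is realizable for every $c\in D\cap[0,T]$.
\end{lemma}

\begin{proof}
It suffices to realize $\delta_0$, and we use networks that do not receive the stimulus. Suppose that we have realized a measure $y$ that is carried by $[0,h]$ and satisfies $y([0,t])>0$ for all $t>0$. Fix a small $t>0$ and put $S(\ell)=\Phi_\ell y([0,t])$. Since $K(a)+K(-a)\leq\kappa$, we have $S'\geq-\kappa S^2/2$, so that
$$
S(\ell)\geq\frac{S(0)}{1+\kappa S(0)\ell/2}.
$$
On $(t,h]$ we have $K*\Phi_\ell y\geq K(h)S(\ell)$. By \eqref{flow} and \eqref{h},
$$
\Phi_\ell y((t,h])\leq\|y\|\big(1+\kappa S(0)\ell/2\big)^{-2K(h)/\kappa}=o(S(\ell))\qquad(\ell\to\infty).
$$
Hence $\Phi_\ell y/\|\Phi_\ell y\|\to\delta_0$, and $\delta_0$ is realizable.

We find such a $y$ by induction on $\lceil T/h\rceil$, keeping $D$ and $h$ fixed. If $T<h$, the constant drive will do. If $T>h$, then $\delta_0$ is realizable on the interval $[0,T-h]$. Delaying the outputs of the approximating networks by $h$ realizes $\delta_h$ on $[0,T]$. Lemma \ref{cut}, applied with $c=h$ to the constant drive, now yields a measure carried by $[0,h]$ with positive density on $[0,h)$.
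\end{proof}

\subsection*{Isolating a pulse}

\begin{lemma}\label{mult}
Let $p$ and $y$ be realizable, with $p$ carried by a fixed closed set $J$, and let $\eps>0$. There is a realizable $z$ such that
$$
z=y\,\e^{-K*p+\theta}\quad\text{on }[0,T]\setminus J,\qquad|\theta|\leq\eps .
$$
If $p(\{0\})$ and $y(\{0\})$ do not depend on $u$, neither does $z(\{0\})$.
\end{lemma}

\begin{proof}
Put $z_0=y$ and $z_{j+1}=\eta_j^{-1}\Phi_{1/n}(p+\eta_jz_j)$, with constants $\eta_j>0$ such that $\eta_j\|z_j\|\leq1/n$. For $a\leq1/n$ we have $\|\Phi_a(p+\eta_jz_j)-p\|\leq C/n$, where $C$ depends only on $p$. By \eqref{flow}, $z_{j+1}=z_j\exp(-K*p/n+O(n^{-2}))$ outside $J$. Take $z=z_n$ with $n$ large. The last statement holds because the atom at $0$ evolves independently of the rest of the measure.
\end{proof}

The next lemma moves everything that precedes a pulse back to the onset.

\begin{lemma}\label{isolate}
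Let $b\in D\cap(\rho,T)$. Let $y$ be realizable and carried by $(0,b]$, and assume that $g=y(\{b\})$ is continuous on $\U$. For every $\eps>0$ there are a constant $B$ and a realizable $z$, carried by $[0,b]$, with
$$
\sup_u\|z-B\delta_0-g\delta_b\|<\eps .
$$
\end{lemma}

\begin{proof}
The upper semicontinuous functions $y([b-\eta,b])$ decrease to $g$ as $\eta\downarrow0$. By Dini's theorem we can choose $\eta\in D$, $\eta>0$, with $\sup_uy([b-\eta,b))<\eps$ and $\rho+2\eta<b$. Next choose $a\in D$ with
$$
0<a<\rho+\eta,\qquad\gamma:=K(a)-K(a+\eta)>0 .
$$
If $\rho>0$, any positive $a\in D\cap(\rho-\eta,\rho)$ will do. If $\rho=0$, take $a$ so small that $K(a)>K(\eta)$.

Put $c_0=b-\eta$ and $c_{j+1}=\max(c_j-a,0)$, stopping when $0$ is reached. We construct realizable $z_j$, carried by $[0,b]$, with
$$
\sup_u\|(z_j-g\delta_b)\chi_{(c_j,b]}\|<\eps .
$$
Start with $z_0=y$. Apply Lemma \ref{mult} to $z_j$ with $p=\lambda\delta_{c_{j+1}}$, and rescale. Up to an arbitrarily small relative error, this multiplies $z_j$ outside the point $c_{j+1}$ by
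$$
\exp\big(\lambda K(b-c_{j+1})-\lambda K(x-c_{j+1})\big).
$$
The factor equals $1$ at $x=b$ and is at most $1$ on $(c_{j+1},b]$. On $(c_{j+1},c_j]$ it is at most $\e^{-\lambda\gamma}$, because there $x-c_{j+1}\leq a$, while $b-c_{j+1}\geq a+\eta$. For large $\lambda$ we obtain $z_{j+1}$.

An atom at $0$ appears only in the last step. By Lemma \ref{mult} its mass $B$ does not depend on $u$.
\end{proof}

\subsection*{Proof of Theorem \ref{onset}}

Fix $t\in D\cap(\rho,T)$. Consider the continuous functions on $\U$ of the form $g=y(\{b\})$, where $b\in D\cap[0,t)$ and $y$ is realizable and carried by $[0,b]$. By a delay we can move $b$ to any point of $D\cap(b,t]$, and then $y$ has no atom at $0$. These functions therefore form a convex cone, which contains $1$ by Lemma \ref{pulse}. Let $\G$ be its closure.

\emph{The cone is closed under $g\mapsto\e^{-g}$.} It suffices to treat $g=y(\{b\})$ with $\rho<b<t$ and $y$ carried by $(0,b]$. Take $z$ and $B$ from Lemma \ref{isolate}, and $b'\in D$ with $b<b'<\min(t,b+h)$. Apply Lemma \ref{mult} to $\delta_{b'}$ with $p=z/K(b'-b)$ and $J=[0,b]$. The result is carried by $[0,b]\cup\{b'\}$, so its atom at $b'$ is continuous in $u$. This atom equals
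$$
\exp\Big(-\frac{BK(b')}{K(b'-b)}-g+\theta\Big),\qquad|\theta|\leq\eps+\frac\eps{K(h)}.
$$
Removing the constant factor and letting $\eps\to0$ gives $\e^{-g}\in\G$.

\emph{The cone determines the stimulus up to time $t$.} For $y=u_i$ and $c\in D\cap(0,t)$, the function $M_\ell$ of Lemma \ref{cut} is continuous by \eqref{riccati}, and it lies in $\G$. Suppose that $\G$ does not separate $u$ and $v$. Then \eqref{mass} shows that $K*(u_i-v_i)$ vanishes on $D\cap(0,t)$, and hence on $[0,t]$. With $W(x)=\int_{-\infty}^x(u_i-v_i)$ this reads
$$
\kappa W(x)=\int_{(0,\infty)}W(x-a)\,dr(a),\qquad x\leq t .
$$
If $W$ vanishes up to $x_0$, its maximal modulus $\mu$ on $[x_0,\min(x_0+h,t)]$ satisfies $\kappa\mu\leq(\kappa-K(h))\mu$, so $\mu=0$. Starting from $x_0=0$ we obtain $u=v$ on $[0,t]$.

By causality and Lemma \ref{algebra}, the function $u\mapsto Fu(t)$ belongs to $\G$.

\emph{Synthesis of the output.} Let $T_0>\rho$. Choose $t_0,\Delta\in D$ with $\rho<t_0<t_0+2\Delta<T_0$, and let $t_j=t_0+j\Delta$, $j\geq0$, run over the points below $T$. Apply the preceding conclusion to each $t_j$, delay the final atom to $t_j$, use Lemma \ref{isolate}, and add. This gives a realizable $z$ and a constant $B$ with
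$$
\Big\|z-B\delta_0-\sum_jFu(t_j)\delta_{t_j}\Big\|<\eps .
$$
Let $\psi(x)=\max(1-|x/\Delta-1|,0)$. For $T_0\leq t\leq T$ we have $\psi(t)=0$ and $\sum_j\psi(t-t_j)=1$. The family $F(\U)$ is equicontinuous, so $|\psi*z-Fu|<2\eps$ on $[T_0,T]$ if $\Delta$ was chosen small enough. Since $\psi$ is Lipschitz, a response $y$ close to $z$ satisfies $|\psi*y-Fu|<3\eps$ there. Lemma \ref{basic} finishes the proof of completeness.

\emph{Sharpness.} Let $T_0<t<\min(\rho,T)$, where now $\kappa=0$ is allowed. Up to time $t$ the first candidate is a spike, and each later one is a spike with probability $1-\kappa$. So for $x\leq t$,
$$
\int_0^xRs=(1-\kappa)S+\kappa(1-\e^{-S}),\qquad S=\int_0^xs .
$$
This is increasing in $S$. By induction over \eqref{calculus}, $u\leq v$ implies $\int_0^xy(u)\leq\int_0^xy(v)$ for all $x\leq t$ and all responses. Take $u=0$ and $v(x)=\max(x-T_0,0)$. Their responses agree up to $T_0$, so $\int_{T_0}^ty(u)\leq\int_{T_0}^ty(v)$. The map $Fu=\e^{-u}$ satisfies the opposite strict inequality and cannot be approximated. \qed

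\section*{Appendix 2}

We prove Theorem \ref{periodic}. Constant filters are drives. We may thus assume that $n\geq2$, so that $P>2\rho$, and after scaling that $f=1+(n-1)f_0$ with $0\leq f_0\leq1$.

In this appendix a response is a $P$-response. It satisfies $y(u)(t+P)=y(u(\cdot+P))(t)$. An estimate on one period that is uniform in $u$ therefore holds on all periods. For $g\in C(X)$ write
$$
[g]_\theta=\sum_{k\in\Z}g(u^{\theta+kP})\,\delta_{\theta+kP}.
$$
A family of measures $y(u)$ is \emph{realizable off $a$} if there are responses $y_j$ with $\sup_u|\int\varphi\,y_j(u)\,dt-\int\varphi\,dy(u)|\to0$ for every continuous $\varphi$ with compact support in $\R\setminus(a+P\Z)$. This property is preserved by non-negative linear combinations and by limits in the same sense. If $[g]_0$ is realizable off $a$, then translating all drives by $\theta\in\R$ realizes $[g]_\theta$ off $a+\theta$.

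The \emph{click} $p_{N,c}$ is a drive with mass $N$ per period and support in $[c,c+1/N]+P\Z$. We put $r_c(t)=r((t-c)\bmod P)$, with $r(0)=0$.

\subsection*{Erasing an interval}

\begin{lemma}\label{erase}
Let $a+\rho\leq b<a+P$, and let $b-\rho=c_1>\dots>c_k=a$ with $c_i-c_{i+1}<\rho$. The function $m=r_{c_1}\cdots r_{c_k}$ vanishes on $(a,b)$, and it is positive and non-decreasing on $(b,a+P)$. For every response $y$, the product $my$ is realizable off $a$.
\end{lemma}

\begin{proof}
The intervals $(c_i,c_i+\rho)$ cover $(a,b)$. On $(b,a+P)$ all differences $t-c_i$ lie in $(\rho,P)$. This gives the properties of $m$.

Put $s_N=p_{N,c}+y/N$. Outside the clicks $NRs_N=yE_{s_N}$. With probability tending to one, uniformly in $u$, the input $y/N$ produces no candidate in $[c-P,c+P]$. The age at $c$ is then at least $P-1/N$, so the neuron fires during the click at $c$ with probability tending to one. Thus $E_{s_N}(t)\to r_c(t)$, uniformly in $u$, at each continuity point $t\notin c+P\Z$. By dominated convergence $NRs_N\to r_cy$ in $L^1$ on compact sets that avoid $c+P\Z$.

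Suppose that responses $y_j$ converge in this sense to $r_{c_1}\cdots r_{c_i}y$ off $c_i$. The bounded function $r_{c_{i+1}}$ vanishes near $c_i$, so $r_{c_{i+1}}y_j\to r_{c_1}\cdots r_{c_{i+1}}y$ in $L^1$ on all compact sets. Each $r_{c_{i+1}}y_j$ is a limit of responses off $c_{i+1}$. Induction on $i$ completes the proof.
\end{proof}

\subsection*{Reading a signal with a click}

\begin{lemma}\label{read}
Let $a>-P$, let $\max(a,\rho-P)<c<-\rho$, and let $0<\eta<\min(\rho,-\rho-c)$. Assume that $r$ is continuous at $-a$ and at $-\eta-c$. Let $y$ be realizable off $c$ or off $0$. Suppose that on $[c,c+P)$ it is either an atom at $-\eta$ or a density on $(-\eta,0)$, bounded uniformly in $u$. Suppose also that
$$
G=\exp\Big(-\int_{[-\eta,0)}r(x-c)\,y(dx)\Big)
$$
is a continuous function of $u^0$. Then $[G]_0$ is realizable off $a$.
\end{lemma}

\begin{proof}
Let the responses $y_j$ approximate $y$. For $\sigma_j>0$ put
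$$
I=[c-\sigma_j,c+\sigma_j],\qquad I'=[-\eta-\sigma_j,-\sigma_j),\qquad I''=[-\sigma_j,\sigma_j].
$$
Let $\sigma_j\to0$ so slowly that two things hold uniformly in $u$. The mass of $y_j$ per period outside these intervals and their translates by $P\Z$ tends to zero, and $y_j\chi_{I'}\to y\chi_{[-\eta,0)}$ weakly. Feed a neuron with $s_j=y_j+p_{N,c}+p_{N,0}$, where $N=1/\sigma_j$.

For large $j$ the intervals $I$ and $I'\cup I''$ are shorter than $\rho$, so each contains at most one spike. The gaps between them and their translates exceed a fixed number greater than $\rho$. Any given gap contains no candidate, with probability tending to one. Because of the clicks, both intervals therefore contain a spike with probability tending to one.

Given that the last spike before $I'$ is at $x_1\in I$, the probability of no spike in $I'$ is
$$
\exp\Big(-\int_{I'}r(x-x_1)y_j(x)\,dx\Big)=G+o(1).
$$
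The error is uniform, as one sees by enclosing the monotone function $r$ between continuous functions and using the form of $y$. Consequently $\int_{I''}Rs_j=G+o(1)$.

Apply Lemma \ref{erase} to $Rs_j$ with $b\in(-\eta,0)$. Choose $b$ and the $c_i$ so that $r$ is continuous at every $-c_i$. Then $m$ is continuous at $0$, and $mRs_j/m(0)$ is realizable off $a$. This density vanishes on $(a,b)$. On $(b,-\sigma_j)$ it is at most $y_j$, so its mass there is at most $C|b|+o(1)$, with $C$ depending only on $y$. Its mass is $G+o(1)$ on $I''$, and $o(1)$ on $(\sigma_j,a+P)$ because $a<c$. Let $j\to\infty$ and then $b\to0$.
\end{proof}

\begin{lemma}\label{all}
For every non-negative $g\in C(X)$ and every $a\in(-P,-\rho)$, the family $[g]_0$ is realizable off $a$.
\end{lemma}

\begin{proof}
Let $\G$ be the set of non-negative $g\in C(X)$ that have this property for all $a\in(-P,-\rho)$. It is a closed convex cone, and the drives $p_{N,0}/N$ show that $1\in\G$. It is enough to verify the property for a dense set of $a$, since a compact set that avoids $a+P\Z$ also avoids $a'+P\Z$ for $a'$ near $a$. So let $r$ be continuous at $-a$. Fix $c$ as in Lemma \ref{read}, which is possible because $P>2\rho$, and let $\eta\to0$ through admissible values.

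If $g\in\G$, then $[g]_0$ is realizable off $c+\eta$. Hence $y=[g]_{-\eta}/r(-\eta-c)$ is realizable off $c$. Lemma \ref{read} applies with $G=\exp(-g(u^{-\eta}))$, which tends uniformly to $\exp(-g(u^0))$. Thus $\e^{-g}\in\G$.

Next use Lemma \ref{erase} to erase the interval $(-P,-\eta)$ from the response $u_i(\cdot-\tau)$, $\tau\geq0$. This realizes $y=\lambda m\,u_i(\cdot-\tau)$ off $0$, where we take $\lambda^{-1}=\int_{-\eta}^0r(x-c)m(x)\,dx$. Now $-\log G$ is a weighted average of $u_i$ over $(-\tau-\eta,-\tau)$. It follows that the function $\exp(-u_i(-\tau))$ lies in $\G$. These functions separate the points of $X$, and Lemma \ref{algebra} applies.
\end{proof}

\subsection*{Proof of Theorem \ref{periodic}}

The mass near the exceptional point has not been controlled so far. One more neuron reduces it to a single spike.

Put $t_i=iP/n$. For $1\leq i\leq n-1$ we have $-t_i\in(-P,-\rho)$. By Lemma \ref{all}, $\sum_{i=1}^{n-1}[g]_{t_i}$ is realizable off $0$ for every continuous $g\geq0$. Feed the approximating responses, together with clicks $p_{N,0}$, $N\to\infty$, into a neuron. Fix $\rho'\in(\rho,P/n)$. As in Lemma \ref{read}, the input concentrates in shrinking intervals around the points $t_i$, and the neuron enters each of them with age at least $\rho'$ with probability tending to one. Up to errors $o(1)$, the output therefore has mass $1$ near $0$, no mass between the intervals, and near $t_i$ a mass between
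$$
1-\exp\big(-r(\rho')g(u^{t_i})\big)\qquad\text{and}\qquad\min\big(1,g(u^{t_i})\big).
$$

Do this for $g=\lambda\max(f_0-k/L,0)$, $k=0,\dots,L-1$, and average the $L$ outputs. The mass near $t_i$ then differs from $f_0(u^{t_i})$ by at most $1/L+\e^{-r(\rho')\lambda/L}+o(1)$. Hence
$$
[1]_0+\sum_{i=1}^{n-1}[f_0]_{t_i}
$$
is a limit of responses against all compactly supported continuous test functions. The same is true after adding any $\theta$ to all the subscripts. We have $\int_0^P[g]_{t_i+\theta}\,d\theta=g(u^t)\,dt$, and against each test function the Riemann sums converge uniformly in $u$. So there are responses $y_j$ that converge in this sense to
$$
\big(1+(n-1)f_0(u^t)\big)\,dt=Fu(t)\,dt .
$$

Let $\psi$ be a continuous probability density supported in a short interval $[0,\Delta]$. By equicontinuity $\psi*Fu$ is uniformly close to $Fu$. The test functions $\psi(t-\cdot)$, $0\leq t\leq P$, form a compact family. Hence $\psi*y_j\to\psi*Fu$ uniformly in $u$ on one period, and therefore on $\R$. Lemma \ref{basic} completes the proof. \qed

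\section*{Appendix 3}

\subsection*{Proof of Theorem \ref{contrast}}

For a bounded $P$-periodic input $s$ put $S=\int_0^Ps$ and $Q=\int_0^PRs$, and let $k=\lceil P/\rho\rceil$. We claim that for all large $P$ and all such $s$,
\begin{equation}\label{two}
\frac{1-\e^{-\beta S}}\beta\leq Q\leq k\big(1-\e^{-S/k}\big).
\end{equation}

Divide the period into $k$ equal intervals, with input masses $S_1,\dots,S_k$. Each interval almost surely contains at most one spike, and contains one only if it contains a candidate. So $Q\leq\sum(1-\e^{-S_i})$, and concavity gives the upper bound.

For the lower bound, \eqref{weak} and symmetrization give
$$
Q\geq S-\frac12\int_0^P\!\!\int_0^Ps(t)s(x)\sum_{j\in\Z}K(|t-x+jP|)\,dt\,dx .
$$
Order the numbers $|t-x+jP|$ increasingly, starting with index $0$. The one with index $i$ is at least $iP/2$. Hence the sum is at most $1+\frac2P\int_0^\infty K$, which is less than $(1+\beta)/2$ for large $P$. Thus $Q\geq S-(1+\beta)S^2/4$. Since
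$$
\frac{1-\e^{-\beta S}}\beta\leq S-\frac\beta2S^2+\frac{\beta^2}6S^3,
$$
the lower bound holds for $S\leq S_0$, where $S_0>0$ depends only on $\beta$.

For $S\geq S_0$ we use \eqref{window} with $L=\sqrt P$ and $L'=P$, and average over $t\in[0,P]$. This gives
$$
Q\geq\frac P{P+L}\big(1-\e^{-r(L)S}\big)\geq\frac{P\,r(L)}{P+L}\big(1-\e^{-S}\big),
$$
and the factor in front tends to $1$ as $P\to\infty$. The ratio $(1-\e^{-\beta S})/(\beta(1-\e^{-S}))$ is continuous, is less than $1$ for $S>0$, and tends to $1/\beta$ at infinity. Its supremum over $S\geq S_0$ is therefore less than $1$. This proves \eqref{two}.

Now let two periodic inputs have masses $S\leq CS'$, where $C=\beta k$. By \eqref{two} their outputs satisfy
$$
Q\leq k\big(1-\e^{-\beta S'}\big)\leq\beta kQ'=CQ' .
$$
The inequality of the theorem is thus preserved by $R$. It is also preserved by sums, weights and delays. It holds for the stimuli by assumption, and for the drives because $C\geq1$. So it holds for every $P$-response. \qed

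\subsection*{Proof of Theorem \ref{depth}}

Take the zero stimulus, so that the responses are defined for all times. Choose $\rho'>\rho$ and $\gamma>0$ such that the numbers $L_j=\gamma+j\rho'$ satisfy $L_N<T-T_0$. We claim that there are constants $c_j>0$, independent of the network, such that all responses of depth at most $j\leq N$ satisfy
$$
\int_t^{t+L_j}y\geq c_j\int_{-\infty}^ty\qquad\text{for }t\leq T+(N-j)\rho' .
$$
The inequality holds for the step drive with $c_0=\gamma/(T+N\rho')$, and it is preserved by sums, weights and delays.

Let $s$ have depth at most $j<N$, let $t\leq T+(N-j-1)\rho'$, and put $S=\int_{-\infty}^ts$. The inequality for $s$ at time $t+\rho'$, together with \eqref{window}, gives
$$
\int_t^{t+L_{j+1}}Rs\geq1-\e^{-r(\rho')c_jS}.
$$
On the other hand $\int_{-\infty}^tRs\leq\min\big(S,\,1+(T+N\rho')/\rho\big)$. The quotient of these two bounds is bounded below for $S>0$, which yields $c_{j+1}\in(0,c_j]$.

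The claim for $j=N$ and $t=T-L_N$ shows that a continuous target which is positive on $[T_0,T-L_N)$ and zero on $[T-L_N,T]$ cannot be approximated at depth $N$. \qed

\end{document}
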